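# Disagreement Updates Can Learn Noisy Halfspaces: When Two Perceptrons Agree on the Right Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Update by Disagreement trains two predictors on noisy labels and updates them only on examples where their predictions differ. Malach and Shalev-Shwartz (2017) showed that two perceptrons trained this way on data with a margin eventually agree, possibly on a poor classifier. They asked for distributional assumptions under which the limit is optimal. We answer this question for the unmodified algorithm. Under Massart noise, both perceptrons converge almost surely to the optimal halfspace from every non-parallel initial pair, provided every hyperplane through the origin passes through a region of positive input density. For isotropic log-concave inputs and moderate initial weights, error $\varepsilon$ is reached after $\tilde O(d/(\kappa\varepsilon)^2)$ updates, where labels are flipped with probability at most $(1-\kappa)/2$. The number of examples grows as $\varepsilon^{-3}$, and both rates are tight up to logarithms. Full support is not enough: a continuous density that vanishes on one plane can make the algorithm update forever, without label noise, while its error tends to at least $0.99$. Finally, rescaling the mean of the two perceptrons after each update reduces the number of labels to $O(d\kappa^{-2}\log(1/\varepsilon))$ in high dimension, which is optimal.

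## 1 Introduction

A learner that updates on its mistakes is vulnerable to noisy labels: once it is accurate, most of its apparent mistakes are corrupted examples. *Update by Disagreement* (Malach and Shalev-Shwartz, 2017) decides when to update without reading the label. It keeps two predictors and trains both on the examples that they classify differently. The rule became a standard baseline for learning with noisy labels and a component of later methods (Han et al., 2018; Yu et al., 2019).

Its authors analyzed two perceptrons on data with a margin and random label flips. They bounded the expected number of updates, which shows that the predictors come to agree. They also gave a distribution on which the agreed classifier has constant error. They left open the problem of finding natural distributional assumptions under which the algorithm converges to an optimal solution.

We show that the relevant property is whether a hyperplane can avoid the data. Under mild regularity, if none can, the algorithm converges to the optimal halfspace. It needs no warm start, no step-size schedule and no knowledge of the noise level, and the flip probability may depend on the input. If the density vanishes on even one hyperplane, convergence can fail.

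**Mechanism.** Write the perceptrons as $w+u$ and $w-u$. They receive the same update, so $u$ never changes, and they disagree on a wedge of angle about $\|u\|/\|w\|$. Inputs in this wedge are almost perpendicular to $w$, so after $k$ updates $\|w\|\approx\sqrt{dk}$. Their labels move $w$ toward the target ray at expected speed of order $\kappa$, however thin the wedge is. This holds $w$ within distance about $d/\kappa$ of the ray. The error is the ratio of these two lengths, $\sqrt{d/k}/\kappa$. Because the wedge narrows, $k$ updates consume order $k^{3/2}$ examples.

**Contributions.**

- **Convergence to the optimum** (Theorem 1, Corollary 2), with bounds that hold at all times and from every non-parallel initial pair. Proposition 4 gives zero final error for two connected classes with a margin.
- **An obstruction under full support** (Theorem 3). The inputs that would correct a wrong halfspace can have summable probability along the run.
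- **Sharp label and sample sizes** (Theorem 7), and a one-line modification with optimal label complexity (Theorem 8).

## 2 Related Work

The question lies between learning with noisy labels, selective sampling and drift analysis.

**Training on disagreement.** Query by Committee requests a label when two hypotheses drawn from the version space disagree (Seung et al., 1992; Freund et al., 1997). Its classical analysis assumes clean labels and redraws the committee for each example. Update by Disagreement keeps one pair throughout and allows noise. The closest result is the update bound of Malach and Shalev-Shwartz (2017). We use their observation that the fixed gap between the perceptrons limits the growth of the norm. We know of no earlier guarantee that their algorithm reaches the optimum.

**Halfspaces with Massart noise.** Other efficient algorithms are known for structured inputs (Awasthi et al., 2015; Yan and Zhang, 2017; Zhang et al., 2020; Diakonikolas et al., 2020; Zhang and Li, 2021). They concentrate their updates in a band around the current hyperplane, with a width tuned to the noise level or the accuracy. The fact that a label in such a band gives progress proportional to the angular error comes from this literature, and Lemma 5 is a version of it for wedges. Our regularity assumption adapts that of Diakonikolas et al. (2020).

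Yan and Zhang (2017) prove that $\Omega(d\kappa^{-2}\log(1/\varepsilon))$ labels are necessary for the uniform distribution on the sphere. Their upper bound has an additional factor of at least $\log(d/\kappa^2)$. The bound of Zhang and Li (2021), which covers log-concave inputs, also has additional logarithms. Theorem 8 removes them in high dimension.

**Perceptron learning curves.** Without noise, Baum (1990) obtained an $\varepsilon^{-3}$ sample bound for the perceptron on the sphere. Dasgupta et al. (2009) showed that the standard perceptron needs order $\varepsilon^{-2}$ updates there. Theorem 7 finds the same exponents for the disagreement rule and determines the dependence on dimension and noise.

**Drift and rare samples.** Our confinement estimate is an exponential drift argument in the style of Hajek (1982). Zhao et al. (2026) bound the probability that SGD ever samples an input separating two ReLU units by summing its hazard along a stopped contracting process. The proof of Theorem 3 applies that technique to the inputs that contradict the current halfspace.

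## 3 Setting and Main Results

**Model and algorithm.** Let $d\ge3$. Examples are independent copies of $(X,Y)\in\mathbb R^d\times\{\pm1\}$. For a unit vector $w^*$ and some $\kappa\in(0,1]$,
$$\mathbb E[Y\mid X=x]=\kappa(x)\operatorname{sign}\langle w^*,x\rangle,\qquad \kappa(x)\ge\kappa .$$
This is *Massart noise*. The case $\kappa(x)\equiv\kappa$ is *random classification noise*. We measure
$$\operatorname{err}(w)=\mathbb P\big(\operatorname{sign}\langle w,X\rangle\ne\operatorname{sign}\langle w^*,X\rangle\big),$$
which bounds the excess risk over the Bayes classifier.

The algorithm keeps two vectors $w\pm u$. If they classify $X$ differently, it adds $YX$ to both. Up to ties, which have probability zero, an update occurs when $X$ lies in
$$W(w)=\{x:|\langle w,x\rangle|<|\langle u,x\rangle|\}.$$
Let $w_k$ be the mean vector after $k$ updates, and let $n_k$ be the index of the example that causes update $k$. Then
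$$w_{k+1}=w_k+Z_{k+1},$$
where, given the past $\mathcal F_k$, the increment $Z_{k+1}$ has the law of $YX$ conditioned on $X\in W(w_k)$. Labels are read only at updates.

**Inputs.** We call $X$ *$M$-regular* if its projection on every three-dimensional subspace $V$ has a density $p_V$ such that:

- **(R1)** $p_V(z)\le Me^{-\|z\|/M}$ for all $z\in V$.
- **(R2)** Every two-dimensional subspace of $V$ contains the center of a ball in $V$ of radius $1/M$ on which $p_V\ge1/M$.

Isotropic log-concave distributions are $M$-regular for an absolute constant $M$ (Appendix A). For regular inputs, $c$ and $C$ denote positive constants that depend only on $M$ and may change between occurrences.

**Initialization.** The two initial vectors are non-parallel, at angle $\delta_0\in(0,\pi)$. Equivalently, $w_0$ and $u$ are linearly independent. Let $\omega$ be the distance from $u$ to the line $\mathbb Rw^*$. For a failure probability $\beta\in(0,1/2)$ and a sufficiently small constant $c_0\le1$, put
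$$D=d+\|u\|,\qquad L_k=\log\frac{k+2}\beta,\qquad B_k=\|w_0\|+\frac{D+\sqrt d\,L_k}\kappa,$$
$$G=\begin{cases}d&\text{if }\|u\|\le c_0d,\\ \kappa d&\text{otherwise.}\end{cases}$$

**Theorem 1 (Convergence to the optimal halfspace).** *Let $X$ be $M$-regular. With probability at least $1-\beta$, the following hold for all $k\ge1$.*

***(a) Error.***
$$\operatorname{err}(w_k\pm u)\le\frac{CB_k}{\sqrt{Gk}}.$$

***(b) Examples.*** *If $\omega>0$, then*
$$n_k\le n_*+\frac{C\sqrt D\,k^{3/2}}\omega,$$
*where $n_*$ is at most a fixed polynomial in $D,\|w_0\|,1/\kappa,1/\omega,1/\delta_0$ and $1/\beta$.*

Thus, when $\omega>0$, the error after $n$ examples is $O(n^{-1/3}\log n)$.

**Corollary 2 (Almost sure convergence).** *Suppose that $X$ is isotropic log-concave, or is a finite mixture of nondegenerate Gaussians, or has a continuous compactly supported density that does not vanish identically on any hyperplane through the origin. Then both errors tend to zero almost surely, from every non-parallel initial pair.*

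*Proof.* These distributions are regular (Appendix A). Every wedge has positive probability (Lemma 5), so there are infinitely many updates. Let $\beta\to0$ in Theorem 1(a). ∎

**Hyperplanes that avoid the data.** Suppose that $v^\perp$ misses a compact support. One of $\pm v$ has error at least $1/2$, and two perceptrons initialized close to it never disagree. Failure is also possible when there is no empty region and the updates never stop.

**Theorem 3 (Full support is not enough).** *There are a continuous density on $\mathbb R^3$ whose support is the unit ball, a target $w^*$, and a nonempty open set of initial pairs with the following property. With noise-free labels, from each such pair and with probability at least $0.99$, the algorithm makes infinitely many updates and both errors converge to a limit of at least $0.99$. Inside the ball, the density vanishes only on one plane.*

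**Data with a margin.** Under a margin the target hyperplane misses the support, so no guarantee can hold from every initial pair. A guarantee from most pairs is still possible.

**Proposition 4 (Two connected classes).** *Let $X$ have a density that is positive on two connected open subsets $U_\pm$ of the unit ball and zero elsewhere, with $\inf_{x\in U_\pm}\pm\langle w^*,x\rangle>0$. Suppose that every vector within distance $r$ of $\pm w^*$ has a positive multiple in $U_\pm$. Then almost surely there are finitely many updates, and both final perceptrons have zero error with probability at least*
$$1-\exp\big(-\kappa(\langle w^*,w_0\rangle+r\|u\|)\big).$$

The proof is in Appendix B. For independent $N(0,s^2I)$ initial vectors, the failure probability is $e^{-\Omega(r^2d)}+e^{-\Omega(\kappa rs\sqrt d)}$.

## 4 The Wedge Pulls at Constant Speed

This section shows that a thin wedge still carries a fixed amount of information per label. Write $\hat w=w/\|w\|$, and let $\|\cdot\|_{\psi_1}$ be the subexponential norm.

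**Lemma 5 (Inputs in a wedge).** *Let $X$ be $M$-regular, let $w,u$ be linearly independent, and let $\delta$ be the angle between $w+u$ and $w-u$. Let $X^w$ have the law of $X$ given $X\in W(w)$, and put*
$$N(v)=\delta|\langle v,\hat w\rangle|+\|v-\langle v,\hat w\rangle\hat w\|.$$

1. *$c\delta\le\mathbb P(X\in W(w))\le C\delta$.*
2. *For every $v$, $\ \mathbb E|\langle v,X^w\rangle|\ge cN(v)$ and $\|\langle v,X^w\rangle\|_{\psi_1}\le CN(v)$.*
3. *If $v$ is a unit vector orthogonal to $w$ and $u$, then $\langle v,X^w\rangle$ has density at most $C$.*

*Proof.* Choose orthonormal $\hat w,f,g$ with $\operatorname{span}(\hat w,f)=\operatorname{span}(w,u)$ and $v=v_1\hat w+v_2f+v_3g$. On their span use cylindrical coordinates
$$x=s(\sin\phi\,\hat w+\cos\phi\,f)+zg .$$
Since $f\in W(w)$, the wedge is $\{\phi\in I\cup(I+\pi)\}$ for an interval $I$ of length $\delta$ containing $0$. Also
$$\langle v,x\rangle=s\,h(\phi)+v_3z,\qquad h(\phi)=v_1\sin\phi+v_2\cos\phi .$$

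By (R1), the density of $(s,\phi,z)$ is at most $Mse^{-(s+|z|)/(2M)}$. Apply (R2) to $\operatorname{span}(f,g)$. By (R1), the resulting ball lies within distance $C$ of the origin. After changing the sign of $f$ if necessary, it contains a box
$$s\in[s_0,s_0+c],\qquad|\phi|\le c,\qquad z\in[z_0,z_0+c],$$
with $s_0\ge c$. The interval $I'=I\cap[-c,c]$ contains $0$ and has length at least $c\delta/\pi$. These two density bounds prove (1).

It follows that, conditionally on the wedge, $(s,z)$ has density at most $Cse^{-(s+|z|)/(2M)}$. This proves (3). It also proves the upper bound in (2), because $|h|\le\delta|v_1|+|v_2|$ on the wedge.

For the lower bound, the average of $|sh(\phi)+v_3z|$ over the $(s,z)$-square of the box is at least $c(|h(\phi)|+|v_3|)$. The function $|h|$ is concave between its zeros. If a zero splits $I'$, the supremum of $|h|$ is approached on the longer piece. Hence the average of $|h|$ over $I'$ is at least $\frac14\sup_{I'}|h|$. Evaluating $h$ at $0$ and at the farther endpoint of $I'$ gives $\sup_{I'}|h|\ge c(\delta|v_1|+|v_2|)$. ∎

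**Consequences.** By (3), $w_k$ and $u$ remain linearly independent almost surely. Let $\theta\in[0,\pi]$ be the angle between $w$ and $w^*$. The error region is itself a wedge, so
$$c\theta\le\operatorname{err}(w)\le C\theta.\tag{1}$$
Let $Z$ be an update at $w$. Summing (2) over an orthonormal basis, with Minkowski's inequality for the upper bound, gives
$$\mathbb E\|Z\|^2\ge cd,\qquad(\mathbb E\|Z\|^p)^{1/p}\le Cp\sqrt d\quad(p\ge2).\tag{2}$$
The definitions of the wedge and the noise give
$$|\langle w,Z\rangle|\le|\langle u,Z\rangle|,\qquad \mathbb E\langle w^*,Z\rangle\ge c\kappa N(w^*),\tag{3}$$
where $N(w^*)=\delta|\cos\theta|+\sin\theta\ge\max\{\sin\theta,\delta/\pi\}$.

**Distance from the target ray.** Put
$$a=\langle w^*,w\rangle,\qquad\rho=\|w-aw^*\|,\qquad R=\|w\|,\qquad\Phi(w)=\rho+R-a .$$
The function $\Phi=R(\sin\theta+1-\cos\theta)$ is positively homogeneous and $3$-Lipschitz, and
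$$\tfrac2\pi R\theta\le\Phi\le2\rho+2\max\{-a,0\}.\tag{4}$$

**Proposition 6 (Constant restoring drift).** *There are $c_1\in(0,1]$ and $C_1\ge3$ such that, if $a\ge-\rho/2$ and $\Phi(w)\ge C_1D/\kappa$, then $\Delta=\Phi(w+Z)-\Phi(w)$ satisfies*
$$\mathbb E\Delta\le-c_1\kappa,\qquad\mathbb E\Delta^4\le C.$$

*Proof.* By (4), $\rho\ge\Phi/3\ge d$. Apply
$$0\le\|x+z\|-\|x\|-\frac{\langle x,z\rangle}{\|x\|}\le\frac{\|z\|^2}{2\|x\|}$$
to $\rho$ and to $R$. This gives $\Delta=\langle\nabla\Phi,Z\rangle+Q$ with $0\le Q\le\|Z\|^2/\rho$. Lemma 5 and (2) now bound the fourth moment. Moreover,
$$\langle\nabla\Phi,Z\rangle=\Big(\frac1\rho+\frac1R\Big)\langle w,Z\rangle-\Big(1+\frac a\rho\Big)\langle w^*,Z\rangle .$$
Using (2), (3) and $\sin\theta=\rho/R$,
$$\mathbb E\Delta\le\frac{CD}\rho-c\kappa\,\frac{\rho+a}R .$$
Here $(\rho+a)/R\ge1/\sqrt5$ and $D/\rho\le3\kappa/C_1$. Take $C_1$ large. ∎

## 5 Label and Sample Sizes

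In this section $X$ is $M$-regular and the initial weights are *moderate*: $\|w_0\|\le d$ and $\|u\|\le c_0d$. In high dimension, independent standard Gaussian initial vectors are moderate and satisfy $\omega\ge\|u\|/2$ with high probability.

Let $K_\varepsilon$ be the last update, and $N_\varepsilon$ the last example, after which either perceptron has error above $\varepsilon$.

**Theorem 7 (Sharp rates).** *Let $\varepsilon\in(0,1/2]$.*

***(a) Upper bounds.*** *Let $\omega>0$ and $L=\log(d/(\kappa\varepsilon\beta))$. With probability at least $1-\beta$,*
$$K_\varepsilon\le\frac{C(d+L^2)}{\kappa^2\varepsilon^2},\qquad N_\varepsilon\le n_*+\frac{C\sqrt d\,(d+L^2)^{3/2}}{\omega\,\kappa^3\varepsilon^3}.$$

***(b) Lower bounds.*** *Under random classification noise, with probability at least $1-C\varepsilon^2$,*
$$K_\varepsilon\ge\frac{c\,d}{\kappa^2\varepsilon^2},\qquad N_\varepsilon\ge\frac{c\,d^2}{\|u\|\,\kappa^3\varepsilon^3}.$$

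Part (a) follows from Theorem 1, whose error bound is now $C(\sqrt d+L_k)/(\kappa\sqrt k)$, together with $N_\varepsilon<n_{K_\varepsilon+1}$. Part (b) is proved in Appendix C. It holds for every regular distribution.

**Inflating the mean.** The rate is limited by the slow growth of $\|w\|$. To speed it up, keep $u$ fixed and replace the update by
$$w_{k+1}=(1+\lambda)(w_k+Z_{k+1}).\tag{5}$$

**Theorem 8 (Optimal label complexity).** *Let $\varepsilon\in(0,1/2]$, $L=\log\big(d\log(1/\varepsilon)/(\kappa\beta)\big)$ and $\lambda=c\kappa^2/(d+L^2)$, with $c$ sufficiently small. With probability at least $1-\beta$, after*
$$k=\lceil2\lambda^{-1}\log(1/\varepsilon)\rceil$$
*updates of (5), both perceptrons have error at most $\varepsilon$, and the number of examples used is polynomial in $d,1/\kappa,1/\varepsilon,1/\beta,1/\|u\|$ and $1/\delta_0$.*

When $d\ge\log^2\big(\log(1/\varepsilon)/(\kappa\beta)\big)$, this is $O(d\kappa^{-2}\log(1/\varepsilon))$ labels. It matches the lower bound of Yan and Zhang (2017) up to a constant factor. The proof is in Appendix D.

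## 6 Proof Overview

By (1) and (4), the error is at most $C\Phi/R$. We bound the numerator and the denominator separately.

**Confinement.** Proposition 6 does not apply near $-w^*$. A supermartingale shows that $a_k$ never falls far below an earlier value, which keeps the process away from that region whenever $\Phi$ is large. The drift then keeps $\Phi(w_k)$ below $CB_k$.

**Growth.** Each update adds $\|Z\|^2+2\langle w,Z\rangle$ to $R^2$. For a small gap $u$, the first term dominates. For a large gap, we charge the second term to the increase of $a_k$.

**Failure.** In Theorem 3, the inputs near a wrong plane almost all agree with it. As the wedge narrows, the chance that an update comes from any other input decays fast enough to be summable.

## 7 Proof of Convergence

We intersect a bounded number of events, each of probability at least $1-\beta$. Rescaling $\beta$ changes only the constants.

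### 7.1 One-Sided Sums

**Lemma 9.** *Let $\zeta_i$ be adapted, let $s_i\in[0,C]$ be predictable, and let $\mu\in(0,1]$. Suppose that, given $\mathcal F_{i-1}$, $\zeta_i$ has mean at least $c\mu s_i$ and $\psi_1$-norm at most $Cs_i$. Then, for a constant $c'>0$ and all $t\ge0$,*
$$\mathbb P\Big(\inf_k\sum_{i\le k}\zeta_i<-t\Big)\le e^{-c'\mu t}.$$

*Proof.* For $\gamma=c'\mu$ with $c'$ small,
$$\mathbb E[e^{-\gamma\zeta_i}\mid\mathcal F_{i-1}]\le1-c\gamma\mu s_i+C\gamma^2s_i^2\le1 .$$
Apply Ville's inequality to the supermartingale $\exp(-\gamma\sum_{i\le k}\zeta_i)$. ∎

First take $\zeta_{i+1}=\langle w^*,Z_{i+1}\rangle-c\kappa|\langle\hat w_i,Z_{i+1}\rangle|$, with $\mu=\kappa$ and $s_{i+1}=N(w^*)$ evaluated at $w_i$. The hypotheses follow from Lemma 5 and (3), since $N(\hat w)=\delta\le\pi N(w^*)$. Start the sum at each $j$ and take a union bound. With probability at least $1-\beta$, for all $j\le k$,
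$$a_k-a_j\ge c\kappa\sum_{i=j}^{k-1}|\langle\hat w_i,Z_{i+1}\rangle|-\frac{CL_j}\kappa.\tag{6}$$

Next, (2) gives $\mathbb E\min\{\|Z\|^2/d,A\}\ge2c$ for a large constant $A$. Apply Lemma 9 to this minimum minus $c$, with $\mu=s_i=1$. With probability at least $1-\beta$, for all $k$,
$$\sum_{i\le k}\|Z_i\|^2\ge cdk-CdL_0.\tag{7}$$
If $\|u\|\le c_0d$ with $c_0$ small, we may also subtract $2|\langle u,Z_i\rangle|/d$ from each term and keep a positive mean. In the same way,
$$\sum_{i\le k}\big(\|Z_i\|^2-2|\langle u,Z_i\rangle|\big)\ge cdk-CdL_0.\tag{8}$$
The proof of (8) applies equally to recursion (5).

### 7.2 Confinement near the Target Ray

We prove the next lemma for (5) with any $\lambda\in[0,1]$. The original algorithm is the case $\lambda=0$. Write $\Phi_k=\Phi(w_k)$.

**Lemma 10.** *Let $B\ge\max\{C_1D/\kappa,\Phi_0\}$. Let $\tau$ be the first $k$ at which either*

- *(i) $\Phi_k\ge B$ and $a_k<-\rho_k/2$, or*
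- *(ii) $\lambda\Phi_k>c_1\kappa/2$.*

*With probability at least $1-\beta$, $\ \Phi_k\le2B+C\sqrt d\,L_k/\kappa$ for all finite $k\le\tau$. Moreover, (i) implies $a_k<-B/6$.*

*Proof.* The last claim follows from (4). For the first, put
$$\gamma=\frac{c\kappa}{\sqrt d},\qquad\psi(x)=\cosh\big(\gamma\max\{x-2B,0\}\big).$$
Condition on $\mathcal F_k$ with $k<\tau$, and let
$$\Delta=\Phi_{k+1}-\Phi_k=(1+\lambda)\big(\Phi(w_k+Z_{k+1})-\Phi_k\big)+\lambda\Phi_k .$$
Then $|\Delta|\le6\|Z_{k+1}\|+1$, so (2) gives $\mathbb Ee^{2\gamma|\Delta|}\le C$. We have $0\le\psi''\le\gamma^2\psi$ and $\psi(x+y)\le e^{\gamma|y|}\psi(x)$. Hence
$$\psi(\Phi_{k+1})\le\psi(\Phi_k)+\psi'(\Phi_k)\Delta+\gamma^2\Delta^2e^{\gamma|\Delta|}\psi(\Phi_k).$$

If $\Phi_k\ge B$, Proposition 6 applies and gives $\mathbb E\Delta\le-c_1\kappa/2$ and $\mathbb E\Delta^4\le C$. Using $\psi'\ge\gamma(\psi-1)$ and Cauchy–Schwarz,
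$$\mathbb E\psi(\Phi_{k+1})\le\psi(\Phi_k)-\tfrac12c_1\kappa\gamma\big(\psi(\Phi_k)-1\big)+C\gamma^2\psi(\Phi_k).\tag{9}$$

If $\Phi_k<B$, then $\psi(\Phi_k)=1$ and $\psi'(\Phi_k)=0$. Also $\psi(\Phi_{k+1})=1$ unless $\Delta>B\ge d$. The expected increase is therefore at most $\gamma^2d^{-2}\,\mathbb E[\Delta^4e^{\gamma|\Delta|}]\le C\gamma^2$, so (9) holds again.

Put $b=c_1\kappa\gamma/4$. If the constant in $\gamma$ is small, the right side of (9) is at most $(1-b)\psi(\Phi_k)+2b$. By induction, $\mathbb E[\psi(\Phi_k)\mathbf 1_{k\le\tau}]\le2$. Thus
$$\mathbb P(\Phi_k>2B+t,\ k\le\tau)\le4e^{-\gamma t}.$$
Take $t=CL_k/\gamma$ and sum over $k$. ∎

Now let $\lambda=0$ and $B=CB_0$ with $C$ large. By (6) with $j=0$, we have $a_k\ge-B/6$ for all $k$. Hence $\tau=\infty$, and
$$\Phi_k\le CB_k\qquad\text{for all }k.\tag{10}$$

### 7.3 Growth of the Norm

We claim that
$$R_k+B_k\ge c\sqrt{Gk}.\tag{11}$$
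Start from the identity
$$R_k^2=R_0^2+\sum_{i<k}\big(\|Z_{i+1}\|^2+2\langle w_i,Z_{i+1}\rangle\big).\tag{12}$$
If $\|u\|\le c_0d$, the claim follows from (3), (8) and $dL_0\le B_k^2$.

For general $u$, (6) and (10) give, for $i\le k$,
$$R_i\le a_i+\Phi_i\le R_k+CB_k .$$
Inequality (6) with $j=0$ also gives
$$\sum_{i<k}|\langle\hat w_i,Z_{i+1}\rangle|\le\frac{C(R_k+B_k)}\kappa .$$
Substituting both bounds and (7) in (12),
$$cdk-CdL_0\le\frac{C(R_k+B_k)^2}\kappa .$$
This proves (11).

Theorem 1(a) is trivial if $\sqrt{Gk}\le CB_k$. Otherwise (11) gives $R_k-\|u\|\ge c\sqrt{Gk}$, because $\|u\|\le B_k$. Then (1), (4) and (10) give
$$\operatorname{err}(w_k\pm u)\le C\,\frac{\Phi_k+3\|u\|}{R_k-\|u\|}\le\frac{CB_k}{\sqrt{Gk}}.\tag{13}$$
This proves part (a). The same bound holds for the angle $\theta_k$ of $w_k$.

### 7.4 Waiting for Disagreements

We use the following fact. If nonnegative adapted variables have conditional $L^2$-norm at most $1$, then with probability at least $1-\beta$ their $k$-th partial sum is at most $C(k+1/\beta)$ for every $k$. It follows from Doob's $L^2$ inequality for the centered sums over the ranges $k\le2^i/\beta$, $i\ge0$.

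Applied to (12), with (2) and (3), this fact gives
$$R_k^2\le R_0^2+CD(k+1/\beta)\qquad\text{for all }k.\tag{14}$$

Let $q_j$ be the probability of the wedge $W(w_j)$, and let $T_j=n_{j+1}-n_j$, with $n_0=0$. Given the sequence $(w_j)$, the $T_j$ are independent geometric variables with parameters $q_j$. So $q_jT_j$ has mean $1$ and variance at most $1$, and the same fact gives
$$\sum_{j<k}q_jT_j\le C(k+1/\beta)\qquad\text{for all }k.\tag{15}$$

Let $\|w\wedge u\|$ be the area of the parallelogram spanned by $w$ and $u$. The wedge angle satisfies $\sin\delta\ge2\|w\wedge u\|/(R^2+\|u\|^2)$. By Lemma 5,
$$\frac1{q_j}\le C\,\frac{R_j^2+\|u\|^2}{\|w_j\wedge u\|}.\tag{16}$$

**Late updates.** By (11), (13) and (14), there is a polynomially bounded $j_0\ge1/\beta$ such that, for $j\ge j_0$,
$$\theta_j\le\frac\omega{2\|u\|},\qquad\|u\|\le R_j\le C\sqrt{Dj}.$$
For these $j$ we have $\|w_j\wedge u\|\ge R_j(\omega-\theta_j\|u\|)\ge R_j\omega/2$. Hence $1/q_j\le C\sqrt{Dj}/\omega$.

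**Early updates.** Let $v$ be a unit vector orthogonal to $w_{j-1}$ and $u$. Then $\|w_j\wedge u\|\ge\|u\|\,|\langle v,Z_j\rangle|$. By Lemma 5(3), with probability at least $1-\beta$,
$$\|w_j\wedge u\|\ge\frac{c\|u\|\beta}{j_0}\qquad(1\le j<j_0).\tag{17}$$
Also $q_0\ge c\delta_0$ and $\|u\|\ge\omega$. By (14) and (16), $1/q_j$ is polynomially bounded for all $j<j_0$.

Write $n_k=\sum_{j<k}q_j^{-1}(q_jT_j)$ and apply (15) separately to the early and late terms. This proves Theorem 1(b). ∎

## 8 Proof of the Obstruction

**Construction.** Let $\mathcal C=\{x\in\mathbb R^3:|x_1|\le|x_2|^3\}$ and $w^*=(e_1+e_2)/\sqrt2$. Take the density
$$p(x)\propto(1-\|x\|^2)_+\Big[(|x_2|^3-|x_1|)_++|x_2|^9g(x)\Big],$$
where $g\ge1$ is continuous. Choose $g$ so large on a small open subset of the ball where $x_2(x_1+x_2)<0$ that $\operatorname{err}(e_2)\ge0.99$. Inside the ball, $p$ vanishes only on $\{x_2=0\}$. On $\mathcal C$ the label is $\operatorname{sign}x_2$, so inputs there cannot distinguish $w^*$ from $e_2$. Constants in this section depend only on $g$.

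Write $w=(\alpha,h,\nu)$. For a large constant $A$, the initial set is
$$\|u-e_3\|<0.1,\qquad|\alpha|<1,\qquad|\nu|<1,\qquad h>A .$$
Stop the process at the first update whose input lies outside $\mathcal C$.

**The stopped process.** We show by induction that before the stop,
$$|\alpha|\le2,\qquad|\nu|\le3,\qquad h\ge A.$$
Under these bounds, every point of $W(w)$ in the ball has $|x_2|\le7/h$. An update from $\mathcal C$ therefore has $0\le Z_2\le7/h$ and $|Z_1|\le Z_2^3$. It increases $h$, and it decreases $1/h$ by
$$\Delta=\frac{Z_2}{h(h+Z_2)}\ge\frac{Z_2}{2h^2}.$$
The decreases sum to at most $1/A$. Since $|Z_1|\le98\Delta$, the total change of $\alpha$ is at most $98/A\le1$.

The inequality $\langle w,Z\rangle<|\langle u,Z\rangle|$ gives
$$\nu Z_3<1.1|Z_3|-(h-2.2)Z_2\le1.1|Z_3| .$$
So $Z_3$ has the sign of $\nu$ only if $|\nu|<1.1$. Since $|Z_3|\le1$, the bound $|\nu|\le3$ is preserved.

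**Masses in the wedge.** Integrating $p$ over $|x_2|\le7/h$ gives
$$\mathbb P(X\in W(w))\le Ch^{-7},\qquad\mathbb P(X\in W(w)\setminus\mathcal C)\le Ch^{-10}.$$
Now consider the points of $\mathcal C$ with $x_3\in[\frac14,\frac12]$ and $|hx_2+\nu x_3|\le x_3/2$. They satisfy
$$|x_2|\le2/h,\qquad|\langle w,x\rangle|\le x_3/2+2|x_1|,\qquad|\langle u,x\rangle|\ge0.9x_3-0.2|x_2|,$$
so they lie in $W(w)$ when $A$ is large. For each $x_3$, the allowed $x_2$ form an interval of length at least $1/(4h)$. At least half of it has $|x_2|\ge1/(16h)$. These points have mass at least $ch^{-7}$.

Consequently, the next update comes from $\mathcal C$ and has $Z_2\ge1/(16h)$ with probability at least $c$. It comes from outside $\mathcal C$ with probability at most $Ch^{-3}$.

**Summing the hazard.** Set $\Delta=0$ for an update from outside $\mathcal C$. The preceding bounds give $\mathbb E[\Delta\mid\mathcal F_k]\ge ch^{-3}$. Hence, before the stop,
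$$\mathbb P(\text{the next update stops the process}\mid\mathcal F_k)\le C\,\mathbb E[\Delta\mid\mathcal F_k].$$
Summing over $k$, the process ever stops with probability at most $C/A$. This is at most $0.01$ for large $A$.

On the complementary event, each wedge has positive probability, so there are infinitely many updates. By the conditional Borel–Cantelli lemma, infinitely many of them increase $h^2$ by at least $1/8$. Thus $h\to\infty$ while $\alpha$ and $\nu$ stay bounded. The directions of $w\pm u$ converge to $e_2$, and both errors converge to $\operatorname{err}(e_2)\ge0.99$. This proves Theorem 3. ∎

## 9 Conclusion and Future Work

For regular inputs, two perceptrons trained on their disagreements converge to the optimal halfspace. Their fixed gap and growing norm produce a narrowing sampling region without any tuning. The price is a cube-root learning curve, and inflating the mean restores the optimal label complexity. The same narrowing can permanently hide the inputs that would correct a wrong answer when the density vanishes on a hyperplane.

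**Scope and extensions.** The results concern homogeneous halfspaces, single-example updates and $d\ge3$. For continuous compactly supported densities, they decide whether convergence holds from every non-parallel pair, except when every hyperplane meets the support and the density vanishes identically on one of them. Theorem 3 shows that failure is possible in this boundary case, but we do not classify it. The burn-in $n_*$ is not optimized. Malach and Shalev-Shwartz also asked about nonlinear predictors, which we do not treat; there the gap between the two models is no longer constant.

## Appendix A. Regular Distributions

Projections of isotropic log-concave distributions are isotropic log-concave. In dimension three, every such density is at least $c$ on the centered ball of radius $c$ and at most $Ce^{-c\|z\|}$ everywhere, with absolute constants (Lovász and Vempala, 2007; Klivans et al., 2009). This gives (R1) and (R2). The same two bounds are immediate for a finite mixture of nondegenerate Gaussians, with constants depending on the mixture. They also hold with absolute constants for the uniform law on the sphere of radius $\sqrt d$, $d\ge5$, whose projected density is proportional to $(1-\|z\|^2/d)_+^{(d-5)/2}$.

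Let $p$ be continuous and compactly supported, and suppose that it does not vanish identically on any hyperplane through the origin. Then (R1) holds for large $M$. The function $v\mapsto\max_{x\perp v}p(x)$ is continuous and positive on the unit sphere, so it is at least some $2m>0$. By uniform continuity, there is $r>0$ such that every $v^\perp$ contains the center of a ball of radius $r$ on which $p\ge m$.

For $v\in V$, this center projects into $v^\perp\cap V$. Within distance $r/2$ of its projection, $p_V$ is bounded below in terms of $m$, $r$ and $d$. This gives (R2).

## Appendix B. Proof of Proposition 4

Each update increases $a$ in conditional expectation by at least a fixed positive amount, and the increments are bounded. If there were infinitely many updates, $a_k$ would grow linearly almost surely. But (12) gives $R_k^2\le R_0^2+(1+2\|u\|)k$. So the number of updates is finite; this is the argument of Malach and Shalev-Shwartz (2017).

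The final wedge almost surely has probability zero. Being open, it misses $U_+\cup U_-$, so $|\langle w,x\rangle|\ge|\langle u,x\rangle|$ on both classes. The vectors $w$ and $u$ are almost surely linearly independent. If $w^\perp$ met an open class, it would meet it at a point with $\langle u,x\rangle\ne0$, which is impossible. By connectedness, $\langle w,\cdot\rangle$ has constant sign on each class. Both perceptrons have that sign almost everywhere on the class.

If the sign is wrong on $U_+$, then $\langle w,x\rangle\le-|\langle u,x\rangle|$ at both points $x=w^*\pm ru/\|u\|$. Averaging gives $a\le-r\|u\|$. A wrong sign on $U_-$ gives the same conclusion.

Finally, let $\sigma=\mathbb E|\langle w^*,Z\rangle|$ for an update $Z$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-\kappa\langle w^*,Z\rangle}\le1-\kappa^2\sigma+\kappa^2\sigma=1 .$$
So $e^{-\kappa a_k}$, held constant after the last update, is a supermartingale. By Ville's inequality, $a_k$ ever falls to $-r\|u\|$ or below with probability at most $e^{-\kappa(a_0+r\|u\|)}$. ∎

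## Appendix C. Proof of Theorem 7(b)

Let $k=\lceil c_2d/(\kappa\varepsilon)^2\rceil$, with $c_2$ small. The claim is vacuous unless $\varepsilon$ is small, so we may assume that $k$ is a large multiple of $d/\kappa^2$.

**Updates.** Under random classification noise, Lemma 5 gives $|\mathbb E\langle w-aw^*,Z\rangle|\le C\kappa\rho$. There are at least $d-2$ orthonormal directions perpendicular to both $w$ and $w^*$, and each contributes at least $c$ to the second moment of $Z$. Hence
$$\mathbb E[\rho_{j+1}^2-\rho_j^2\mid\mathcal F_j]\ge cd-C\kappa\rho_j .$$
This is at least $c_3d$ while $\rho_j\le r:=c_4d/\kappa$, for small constants $c_3,c_4$.

Let $\tau$ be the first $j\ge k$ with $\rho_j>r$. Condition on $\mathcal F_k$ with $\rho_k\le r$, and let $\tau'=\min\{\tau,k+m\}$ for $m\ge1$. For any $A>0$,
$$\rho_{\tau'}^2\le2r^2+2Ad+2\sum_{k<i\le\tau'}\|Z_i\|^2\,\mathbf 1_{\|Z_i\|^2>Ad}.$$
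By (2), each summand has conditional mean at most $Cd/A$. Optional stopping gives
$$c_3d\;\mathbb E(\tau'-k)\le2r^2+2Ad+\frac{Cd}A\,\mathbb E(\tau'-k).$$
Take $A$ large and let $m\to\infty$. Then $\mathbb E(\tau-k)\le Cd/\kappa^2$, so $\tau\le2k$ with probability at least $1-C\varepsilon^2$.

By (14) with $\beta=1/k$, we have $\|w_j\pm u\|\le C\sqrt{dk}$ for $j\le2k$. By convexity, one of $w_\tau\pm u$ has distance at least $r$ from $\mathbb Rw^*$. By (1), its error is at least $cr/\sqrt{dk}$. This exceeds $\varepsilon$ when $c_2$ is small. Thus $K_\varepsilon\ge k$ and $N_\varepsilon\ge n_k$.

**Examples.** By (8) with $\beta=1/k$, we have $R_j\ge c\sqrt{dk}$ for $k/2\le j<k$. The wedge angle is at most $\pi\|u\|/R_j$, so $q_j\le C\|u\|/\sqrt{dk}$ for these $j$. Chebyshev's inequality gives $\sum_{k/2\le j<k}q_jT_j\ge k/4$ with probability at least $1-C/k$. Therefore
$$n_k\ge\frac{c\sqrt d\,k^{3/2}}{\|u\|}.$$
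Since $1/k\le C\varepsilon^2$, the total failure probability is at most $C\varepsilon^2$. ∎

## Appendix D. Proof of Theorem 8

Write $\lambda=\kappa^2/(A(d+L^2))$ with $A$ large, and put $S=(d+\sqrt d\,L_k)/\kappa$. Constants below do not depend on $A$. Since $L_k\le C(L+\log A)$,
$$\frac S{\sqrt{d/\lambda}}\le\frac{C\log A}{\sqrt A},\qquad\frac{\lambda S}\kappa\le\frac{C\log A}A.\tag{18}$$

Define
$$\tilde w_j=(1+\lambda)^{-j}w_j=w_0+\sum_{i<j}(1+\lambda)^{-i}Z_{i+1}.$$
Apply Lemma 9 to $(1+\lambda)^{-i}\langle w^*,Z_{i+1}\rangle$. It gives $\langle w^*,\tilde w_j\rangle\ge-CS$ for all $j$. Also
$$\|\tilde w_j\|^2=R_0^2+\sum_{i<j}(1+\lambda)^{-2i}\big(\|Z_{i+1}\|^2+2\langle w_i,Z_{i+1}\rangle\big).$$
The weights decrease from $1$. So (3), (8) and summation by parts give, for $j\ge1/\lambda$,
$$\|\tilde w_j\|^2\ge cd\sum_{i<j}(1+\lambda)^{-2i}-CdL_0\ge\frac{cd}\lambda.\tag{19}$$

Apply Lemma 10 with $B=CS$ and $C$ large. For $j\le1/\lambda$ we have $(1+\lambda)^j\le e$, so $a_j\ge-B/6$. For $j\ge1/\lambda$, (18) and (19) give $a_j\ge-R_j/3$, hence $a_j\ge-\rho_j/2$. Thus alternative (i) never occurs.

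The lemma gives $\Phi_j\le CS$ for $j\le\min\{\tau,k\}$. By (18), alternative (ii) cannot occur at any of these times. Therefore $\tau>k$. Since $k\ge1/\lambda$ and $(1+\lambda)^k\ge1/\varepsilon$,
$$\operatorname{err}(w_k\pm u)\le C\,\frac{\Phi_k+3\|u\|}{R_k-\|u\|}\le\frac{CS\,\varepsilon}{\sqrt{d/\lambda}}\le\varepsilon .$$

For the number of examples, $(1+\lambda)^k\le e\,\varepsilon^{-2}$ and $\mathbb E\sup_j\|\tilde w_j\|^2\le d^2+Cd/\lambda$. By Markov's inequality, all $R_j$ with $j\le k$ are polynomially bounded with probability at least $1-\beta$. Inequalities (15), (16) and (17) hold for recursion (5) by the same proofs, with $j_0=k$. Together with $q_0\ge c\delta_0$, they bound $n_k$ by a polynomial. Rescaling $\beta$ completes the proof. ∎
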